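# Mode Locking of Regularized Gradient Descent on Overparametrized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run dynamics of an overparametrized deep ReLU network trained by gradient descent with an $\ell_2$ penalty toward its initialization. Its predictions are known to approach kernel ridge regression. We prove that the iterates nevertheless fail to converge, however small the fixed step size is, and we determine what they do instead. At width $m$, about $\Gamma\sqrt m$ activations keep switching, where $\Gamma$ is explicit. On every late window of length up to $m^{1/2-\epsilon}$, almost all of them are exactly periodic, being on for $p$ evenly spread steps out of every $q$. The limiting proportion with period $q$ is $\varphi(q)(1-\rho)^2\rho^{q-2}/(1-\rho^q)$, where $\varphi$ is Euler's totient and $\rho$ is the shrinkage factor of the penalty. This law does not depend on the data, the dimension or the depth. Consequently, the gradient norm stays of order $m^{-1/4}$ forever, and any limit cycle has length at least a power of $m$.

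## 1 Introduction

The neural tangent kernel (NTK) describes a wide network by its linearization at initialization [Jacot et al., 2018]. With noisy labels, the linearized model is usually regularized. One way is to penalize the distance of the weights from their initial values, which turns the linearized problem into kernel ridge regression [Hu et al., 2019].

Suh et al. [2022] analyzed the resulting gradient descent (GD) rule on a deep ReLU network in non-parametric regression. Their guarantee needs no early stopping: the predictions stay near the kernel ridge regressor however long the algorithm runs. It does not say what the weights do during this time. Without the penalty, the residuals decay geometrically and the weights come to rest. With the penalty, the residuals persist, so the gradient jumps by a non-vanishing amount whenever a preactivation crosses zero. This leads to the following question:

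*When $\ell_2$-regularized GD is run forever on an overparametrized deep ReLU network, do the activation patterns settle, and if not, what law do they follow?*

We show that they do not settle. Each activation near its threshold behaves like a separate oscillator, and almost every such oscillator locks onto a rational frequency that is determined at initialization.

### 1.1 Contributions

Our results hold at every fixed depth and sample size as $m\to\infty$. They are uniform over all iterations after a burn-in of order $\log^2m$.

- The predictions stay within $\widetilde{\mathcal O}(m^{-1/2})$ of kernel ridge regression, and only $\widetilde{\mathcal O}(\sqrt m)$ activations ever change (Theorem 3.2).
- We identify the on/off sequences that occur and count the activations following each of them, with exact leading constants (Theorem 3.4). This is the main result.
- We bound the gradient norm above and below by explicit multiples of $m^{-1/4}$. We also exclude limit cycles of length up to $m^\beta$, where $\beta$ can approach $1/2$ for small steps (Theorem 3.8).

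### 1.2 Technical Comparisons with Suh et al. [2022]

Their analysis uses the perturbation bounds of Allen-Zhu et al. [2018], which hold throughout a ball around the initialization. These bounds allow order $m^{2/3}$ sign changes and a kernel error of order $m^{-1/6}$. Individual activations cannot be followed at this precision, so we add two ingredients.

First, we use the tangent kernel of all hidden preactivations together with the outputs. On sparse vectors, this kernel is nearly block diagonal over neurons. This reduces GD to scalar recursions whose errors do not grow with time.

Second, we need the distribution of the coefficients of these recursions at scale $m^{-1/2}$. The coefficients depend on both the forward and the backward pass. We handle this dependence by conditioning on a copy of the network in which the small preactivations of one layer are set to zero.

### 1.3 Additional Related Works

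Laurent & von Brecht [2018] showed that non-differentiable minima are typical for ReLU networks with hinge loss. Milne [2019] and Boursier et al. [2026] study landscapes with weight decay. For shallow networks, upper bounds of order $\sqrt m$ on the number of sign changes follow from Du et al. [2018]; Chaudhari & Moura [2026] give such a bound for bias-only training. Subgradient methods on general nonsmooth functions are studied by Josz & Lai [2023] for constant steps and by Bolte et al. [2024] for vanishing steps. Zhang et al. [2022] observed that trained weights need not approach stationary points, and Nagel et al. [2022] described oscillations across thresholds in quantized training. Oscillations at the edge of stability [Cohen et al., 2021] require large steps, unlike ours. We know of no earlier limit law for the activation sequences of a trained network.

The scalar recursion we arrive at is classical. It is the neuron model of Nagumo & Sato [1972] and the leaky sigma-delta modulator of Feely & Chua [1991]. Its periodic orbits and its devil's staircase of frequencies are known [Hata, 1982; Laurent & Nogueira, 2018], and Lemma B.3 rederives them in a form that tolerates errors. Our contribution is the reduction of deep network training to this recursion, together with the law of its coefficients. The Gaussian conditioning in Lemma B.1 is a standard device [Bolthausen, 2014; Yang, 2019].

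**Notation.** All quantities other than $m$ are fixed, and constants may depend on them. We write $X=\widetilde{\mathcal O}(Y)$ if, for some constant $C$, we have $\|X\|\le(\log m)^CY$ with probability tending to one, *simultaneously over all free indices*, including the iteration. Unmarked norms are Euclidean for vectors and parameters, and spectral for other matrices. Throughout, $Q:=\lceil\log^2m\rceil$.

## 2 Problem Formulation

### 2.1 Non-parametric Regression

We observe $x_i\in\mathcal S^{d-1}$ and $y_i=f^\star(x_i)+\varepsilon_i$ for $i\in[n]$, with independent $\varepsilon_i\sim\mathcal N(0,1)$. The theorems are conditional on the data and hold for any labels. Probabilities refer to the initialization.

### 2.2 Deep Neural Network with ReLU Activation

We use the model of Suh et al. [2022]. With $\sigma(t)=\max(t,0)$ and $L\ge1$ hidden layers of width $m$,
$$f_W(x)=\sqrt m\,v^\top\sigma\big(W_L\cdots\sigma(W_1x)\big).$$

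***Random initialization.*** The entries of $W^0_\ell$ are $\mathcal N(0,2/m)$ and those of $v$ are $\mathcal N(0,\omega/m)$, all independent, with $\omega>0$. The vector $v$ is not trained.

***Regularized GD update rule.*** Let $\mathcal L(W)=\frac12\sum_i(y_i-f_W(x_i))^2$. The rule is
$$W^{(k+1)}=W^{(k)}-\eta_1\nabla\mathcal L(W^{(k)})-\eta_2\mu\,(W^{(k)}-W^0),\qquad W^{(0)}=W^0,$$
where gradients are computed by backpropagation with $\sigma'(0)=1$. Set
$$\theta=\sqrt m\,(W-W^0),\qquad \eta=m\eta_1,\qquad \rho=1-\eta_2\mu,\qquad \lambda=(1-\rho)/\eta .$$
Write $f_i(\theta)=f_W(x_i)$ and $\mathbf r_k=y-f(\theta_k)$. The rule becomes
$$\theta_{k+1}=\rho\,\theta_k+\eta\sum_i\mathbf r_{k,i}\nabla f_i(\theta_k),\qquad\theta_0=0. \tag{1}$$
This is GD with step $\eta$ on $\Psi(\theta)=\frac12\|y-f(\theta)\|^2+\frac\lambda2\|\theta\|^2$.

***Gates.*** A *gate* is a triple $a=(\ell,j,i)$, standing for neuron $j$ of layer $\ell$ on input $x_i$. We set $s_a(k)=1$ if its preactivation at iteration $k$ is non-negative, and $s_a(k)=0$ otherwise.

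## 3 Main Theory

Let $\Phi^{(0)}(x,x')=\langle x,x'\rangle$. With $t=\Phi^{(\ell-1)}$, put
$$\Phi^{(\ell)}=\frac{t(\pi-\arccos t)+\sqrt{1-t^2}}{\pi},\qquad\dot\Phi^{(\ell)}=1-\frac{\arccos t}\pi,\qquad \mathrm{Ker}=\frac\omega2\sum_{\ell=1}^L\Phi^{(\ell-1)}\prod_{\ell'=\ell}^L\dot\Phi^{(\ell')}.$$
Let $H=(\mathrm{Ker}(x_i,x_{i'}))_{i,i'}$ be the NTK matrix. The kernel ridge coefficients are
$$\alpha=(H+\lambda I)^{-1}(y-f(0)).$$

### 3.1 Assumptions

**(A1)** $x_i\ne\pm x_{i'}$ for $i\neq i'$.

**(A2)** $\rho\in(0,1)$ and $\eta>0$ do not depend on $m$, and $\eta\|H\|<1+\rho$.

**Remark 3.1.** (A1) holds almost surely for uniform inputs when $d\geq2$. The last condition in (A2) says exactly that the linearized iteration is a contraction. The scaling in equation (12) of Suh et al. [2022] satisfies (A2) for large $n$, with $1-\rho=\Theta(1/(nL))$. We assume (A1) and (A2) from now on.

### 3.2 Analysis of the Predictions

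**Theorem 3.2.** *(Prediction) Only $\widetilde{\mathcal O}(\sqrt m)$ gates ever change their state. Let $x$ be a training input, or a fixed unit vector parallel to none of them. For all $k\ge2Q$,*
$$f_{W^{(k)}}(x)=f_{W^0}(x)+\sum_i\alpha_i\mathrm{Ker}(x,x_i)+\widetilde{\mathcal O}(m^{-1/2}).$$

Thus the oscillations described next vanish from the predictions as the width grows.

### 3.3 Analysis of the Activation Patterns

Below, $p/q$ always denotes a reduced fraction in $(0,1)$.

**Definition 3.3.** Let $\chi(j)=\mathbb 1\{(j\bmod q)\ge q-p\}$. A gate $a$ *follows* $p/q$ on a set of iterations if there is an integer $j$ with $s_a(k)=\chi(j+kp)$ on that set.

For example, $1/2$, $1/3$ and $2/5$ correspond to repeating $01$, $001$ and $00101$. Define
$$\Delta_q=\frac{(1-\rho)^2\rho^{q-2}}{1-\rho^q},\qquad \Gamma=\frac{\sqrt\omega\,L(L+1)}{4\sqrt2\,\pi}\,\|\alpha\|_1 .$$
The Lambert series $\sum_{q\ge1}\varphi(q)\rho^q/(1-\rho^q)=\rho/(1-\rho)^2$ gives
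$$\sum_{q\ge2}\varphi(q)\Delta_q=1. \tag{2}$$
Each $f_i(0)$ is asymptotically $\mathcal N(0,\omega)$, so $\|\alpha\|$ and $\Gamma$ are bounded away from $0$ and $\infty$ in probability.

**Theorem 3.4.** *(Mode locking) There are disjoint sets of gates $\mathcal C_{p/q}$, given explicitly at initialization by (14), with the following properties.*

*(a) Their sizes satisfy*
$$\sum_{p/q}\Big|\,|\mathcal C_{p/q}|-\Gamma\Delta_q\sqrt m\,\Big|=\widetilde{\mathcal O}(m^{1/3}).$$

*(b) For all $k\ge3Q$ and $T\ge1$, the following holds on $\{k,\dots,k+T\}$, apart from $\widetilde{\mathcal O}((mT)^{1/3})$ exceptional gates. Every gate in $\mathcal C_{p/q}$ follows $p/q$, and every gate outside these sets is constant.*

*(c) For all $k\ge m^{1/4}$,*
$$\sum_{p/q}\sum_{a\in\mathcal C_{p/q}}\Big|\frac1k\sum_{k'<k}s_a(k')-\frac pq\Big|=\widetilde{\mathcal O}(m^{3/8}).$$

The number of exceptions in (b) is $o(\sqrt m)$ whenever $T\le m^{1/2-\epsilon}$, however late the window starts. So $(\Gamma+o(1))\sqrt m$ gates oscillate, and a proportion $\varphi(q)\Delta_q$ of them has period $q$. For $\rho=1/2$, periods $2,3,4$ have proportions $1/3$, $2/7$, $2/15$. A repeating word such as $0011$ has proportion zero.

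**Remark 3.5.** At fixed $\lambda$, the constant $\Gamma$ does not depend on the step size. Smaller steps only lengthen the periods. Since $\sum_{q\le N}\varphi(q)\sim3N^2/\pi^2$, the law of $(1-\rho)q$ under (2) converges as $\rho\to1$ to the density $\frac6{\pi^2}\frac{t}{e^t-1}$ on $(0,\infty)$. Under the scaling of Suh et al. [2022], the typical period is therefore of order $nL$.

**Remark 3.6.** Label noise gives a lower bound on $\Gamma$ for every target. Given the inputs and the initialization, $\alpha_i$ is Gaussian with variance $((H+\lambda I)^{-2})_{ii}\ge(H_{ii}+\lambda)^{-2}$, by Jensen's inequality. Hence $\mathbb E_\varepsilon\|\alpha\|_1\ge\sqrt{2/\pi}\,n/(\lambda+\omega L/2)$.

**Remark 3.7.** The frequency assigned to a gate is the same in every window, but its phase and the exceptional set may vary. We do not claim that the whole trajectory is eventually periodic. We also do not track how the required width depends on $n$, $L$ and $\rho$.

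### 3.4 Analysis of the Weights

**Theorem 3.8.** *(Optimization) Let $\Gamma'=\omega^{3/2}L(L+1)(2L+1)\|\alpha\|_3^3/(6\sqrt2\,\pi)$.*

*(a) For all $k\ge4Q$,*
$$\frac{\lambda^2\Gamma'}{12}-\widetilde{\mathcal O}(m^{-1/6})\le\sqrt m\,\|\nabla\Psi(\theta_k)\|^2\le\lambda^2\Gamma'+\widetilde{\mathcal O}(m^{-1/6}).$$

*(b) Fix $0<\beta<1/(2+6\log(1/\rho))$. There is $c>0$ such that, with probability tending to one, $\|\theta_{k+P}-\theta_k\|\ge cm^{-2/3}$ for all $k\ge3Q$ and $1\le P\le m^\beta$.*

In particular, GD converges neither to a point nor to a cycle of length at most $m^\beta$.

## 4 Conclusion

Regularized GD on a wide deep ReLU network approximates kernel ridge regression for all time, yet it never comes to rest. Its remaining motion is carried by about $\Gamma\sqrt m$ gates with rational frequencies. The data and the depth determine how many gates oscillate, while the shrinkage factor alone determines the law of their periods. Whether their phases persist beyond $\sqrt m$ steps remains open.

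## A Preliminary Notations

***Forward and backward passes.*** Set $x_{0,i}=x_i$ and
$$h_{\ell,i}=\sqrt m\,W_\ell x_{\ell-1,i},\qquad x_{\ell,i}=\sigma(h_{\ell,i})/\sqrt m,\qquad\Sigma_{\ell,i}=\mathrm{Diag}(\mathbb 1\{h_{\ell,i}\ge0\}).$$
Set $b_{L,i}=v$ and $b_{\ell,i}=W_{\ell+1}^\top\Sigma_{\ell+1,i}b_{\ell+1,i}$, so that $\nabla_{\theta_\ell}f_i=\Sigma_{\ell,i}b_{\ell,i}x_{\ell-1,i}^\top$. For $a=(\ell,j,i)$, we write $h_a,b_a$ for the $j$th entries. A superscript $0$ means evaluation at $\theta=0$.

***Nodes.*** We regard the output as layer $L+1$, with one neuron, $W_{L+1}=v^\top$ and $h_{L+1,i}=f_i$. A *node* is a gate or one of the $n$ outputs, and $\mathsf O$ is the set of outputs. The vector $h$ is indexed by all nodes. Vectors indexed by gates or by outputs are extended by zero. For $z\in\mathbb R^n$ and a vector $\mathbf c$ on gates, $z\circ\mathbf c$ has entries $z_i\mathbf c_{(\ell,j,i)}$.

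***Matrices at initialization.*** Let $J=\partial h/\partial\theta$ at $\theta=0$, and $K=JJ^\top$. Let $D$ be the node-by-node matrix whose only non-zero blocks are
$$D_{(\ell,i),(r,i)}=W^0_\ell\Sigma^0_{\ell-1,i}\cdots\Sigma^0_{r+1,i}W^0_{r+1},\qquad r<\ell .$$
Its output rows contain $b^0$. Let $K^\infty$ be block diagonal, with block $H$ on $\mathsf O$ and the block
$$\Theta^{(\ell)}=\sum_{r=1}^\ell\Phi^{(r-1)}\prod_{r'=r}^{\ell-1}\dot\Phi^{(r')}\quad\text{(entrywise, on the inputs)}$$
on the $n$ gates of each neuron in layer $\ell$. Note that $\Theta^{(\ell)}_{ii}=\ell$.

## B Useful Lemmas

**Lemma B.1.** *With probability tending to one, the following hold.*

1. *The norms of $W^0_\ell,v,J,K,D$ are $\mathcal O(1)$, and $\|f(0)\|\le\sqrt{\log m}$. Up to $\widetilde{\mathcal O}(m^{-1/2})$, we have $\langle x^0_{\ell,i},x^0_{\ell,i'}\rangle=\Phi^{(\ell)}_{ii'}$ and $\frac2m\mathrm{Tr}(\Sigma^0_{\ell,i}\Sigma^0_{\ell,i'})=\dot\Phi^{(\ell)}_{ii'}$.*
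2. *For all $t\ge m^{-1/2}$, there are $\widetilde{\mathcal O}(mt)$ gates with $|h^0_a|\le t$, and $\widetilde{\mathcal O}(mt^2)$ neurons with at least two such gates.*
3. *For all $N\ge1$ and all sets $A,B$ of at most $N$ nodes,*
$$\|D_{AB}\|+\|(K-K^\infty)_{AB}\|=\widetilde{\mathcal O}(\sqrt{N/m}).$$
4. *There are vectors $\tilde b_{\ell,i}=b^0_{\ell,i}+\widetilde{\mathcal O}(m^{-1/2})$ with the following property. Given a suitable $\sigma$-field containing all initial hidden preactivations, the entries of $\sqrt m\,\tilde b_{\ell,i}$ are i.i.d. centered Gaussian with variance $\omega+\widetilde{\mathcal O}(m^{-1/2})$.*

*Proof.* We omit the superscript $0$.

***Items 1 and 2.*** The norm bounds are standard for Gaussian matrices. Given the hidden layers, $f_i(0)$ is centered Gaussian with bounded variance.

Given the earlier layers, the $m$ vectors $(h_{(\ell,j,i)})_{i\le n}$ are i.i.d. centered Gaussian with covariance $2\langle x_{\ell-1,i},x_{\ell-1,i'}\rangle$. By (A1), $|\Phi^{(\ell)}_{ii'}|<1$ for $i\ne i'$ and all $\ell$, because the recursion maps $[-1,1)$ into $[0,1)$. Near the limiting covariances, the arc-cosine expectations are therefore Lipschitz, and the one- and two-dimensional marginal densities are bounded. Bernstein's inequality and induction on $\ell$ give item 1. The counts in item 2 have conditional means $\mathcal O(mt)$ and $\mathcal O(mt^2)$. Apply Markov's inequality with factor $\log^2m$ at the $\mathcal O(\log m)$ relevant dyadic values $t\le1$.

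***Items 3 and 4.*** Put $\tau=\sqrt{N/m}\,\log m$. By item 1, we may assume $\tau\le1$. Let $\mathcal F$ be generated by the hidden preactivations. For $1\le r<L$, let the columns of $U_r$ be the Gram–Schmidt basis of $\mathrm{span}\{x_{r,i}\}_i$. Take independent copies $W'_{r+1}$ of the weights, and set
$$E_{r+1}=(W_{r+1}-W'_{r+1})U_r,\qquad\widetilde W_{r+1}=W_{r+1}-E_{r+1}U_r^\top .$$
Set also $\widetilde W_{L+1}=v^\top$ and $E_{L+1}=0$.

The forward pass reveals $W_{r+1}$ only through $W_{r+1}U_r$, and this part has been resampled. So the $\widetilde W_r$ have the original laws, and are independent of each other and of $\mathcal F$. For $r\le L$, the matrix $E_r=(W_r-\widetilde W_r)U_{r-1}$ is determined by $\mathcal F$ and $\widetilde W_r$. Its entries are $\mathcal N(0,4/m)$. We may thus assume that these entries are $\mathcal O(\sqrt{\log m/m})$ and that $\|E_r\|+\|\widetilde W_r\|=\mathcal O(1)$.

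Fix an input $i$ and an $N$-sparse unit vector $g_\ell$ in layer $\ell\le L+1$, taking $g_\ell=1$ if $\ell=L+1$. For $1\le r<\ell$, define
$$\zeta_r=W_{r+1}^\top g_{r+1},\qquad g_r=\Sigma_{r,i}\zeta_r .$$
Define $\tilde\zeta_r,\tilde g_r$ in the same way from $\widetilde W$, starting at $\tilde g_\ell=g_\ell$. Let primes denote a second such system, started from $g'_{\ell'}$ with input $i'$. The bilinear forms of $D$ (when $\ell'<\ell$ and $i=i'$) and of $K$ at these two vectors are
$$\langle\zeta_{\ell'},g'_{\ell'}\rangle\qquad\text{and}\qquad\sum_{r\le\min(\ell,\ell',L)}\langle g_r,g'_r\rangle\langle x_{r-1,i},x_{r-1,i'}\rangle. \tag{3}$$

Condition on $\mathcal F$ and on all $\widetilde W$ except $\widetilde W_{r+1}$. The coordinates of $(\tilde\zeta_r,\tilde\zeta'_r)$ are then i.i.d. centered Gaussian pairs with variances $\mathcal O(1/m)$. Gaussian tails and Bernstein's inequality show that each of the following fails with probability at most $Ce^{-cm\tau^2}$:

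- $\|E_r^\top\tilde g_r\|\le\tau$ for $2\le r<\ell$.
- $|\langle\tilde\zeta_{\ell'},g'_{\ell'}\rangle|+|\langle\tilde g_{\ell'},g'_{\ell'}\rangle|\le\tau$ if $\ell'<\ell$.
- $\big|\langle\tilde g_r,\tilde g_r'\rangle-\frac2m\mathrm{Tr}(\Sigma_{r,i}\Sigma_{r,i'})\langle\tilde g_{r+1},\tilde g'_{r+1}\rangle\big|\le\tau$ for $r<\min(\ell,\ell')$, with $\omega/m$ in place of $2/m$ when $r=L$.

Sparsity gives $\|E_\ell^\top g_\ell\|=\mathcal O(\tau)$ for $\ell\geq2$. The identity
$$\zeta_r-\tilde\zeta_r=W_{r+1}^\top(g_{r+1}-\tilde g_{r+1})+U_rE_{r+1}^\top\tilde g_{r+1}$$
then gives $\|\zeta_r-\tilde\zeta_r\|=\mathcal O(\tau)$ by downward induction. Hence the first form in (3) is $\mathcal O(\tau)$. Iterating the third bound and using item 1, the second form equals that of $K^\infty$ up to $\widetilde{\mathcal O}(\tau)$.

Now take a $1/4$-net of the unit sphere on each support. For each block there are at most $(9m)^{2N}$ pairs of net points, while $m\tau^2=N\log^2m$. A union bound over pairs, blocks and $N$ proves item 3.

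For item 4, start the recursion at the output with $N=1$, and let $\tilde b_{r,i}=\tilde\zeta_r$. The conditional variance of its entries is $\omega/m$ for $r=L$ and $2\|\tilde g_{r+1}\|^2/m$ otherwise. The third bound gives $\|\tilde g_{r+1}\|^2=\omega/2+\widetilde{\mathcal O}(m^{-1/2})$. ∎

In any set $F$ of $N\ge1$ gates, at least half satisfy $|h_a^0|\le\sqrt{2/N}\,\|h_F^0\|$. Item 2 therefore gives
$$N=\widetilde{\mathcal O}\big(\sqrt m+m\|h^0_F\|/\sqrt N\big). \tag{4}$$

For a parameter $\theta$ with gate states $s_a$, let $F=\{a:s_a\ne s_a^0\}$. Define two vectors supported on $F$ by
$$\mathbf e_a=(s_a-s_a^0)h_a,\qquad\mathbf c_a=(s_a-s_a^0)b_a .$$
On $F$, both $|h_a^0|$ and $|\mathbf e_a|$ are at most $|h_a-h_a^0|$.

**Lemma B.2.** *On the ball $\|\theta\|\le\log m$, the map $\theta\mapsto h$ is $\mathcal O(1)$-Lipschitz, and for $z\in\mathbb R^n$,*
$$h-h^0=J\theta+D\mathbf e+\widetilde{\mathcal O}(m^{-1/2}), \tag{5}$$
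$$b-b^0=D^\top\mathbf c+\widetilde{\mathcal O}(m^{-1/2}), \tag{6}$$
$$\sum_iz_i\nabla f_i(\theta)=J^\top(z+z\circ\mathbf c)+\widetilde{\mathcal O}(m^{-1/2}\|z\|). \tag{7}$$
*Moreover, $\|\mathbf c\|=\widetilde{\mathcal O}(\sqrt{|F|/m})$. If $|F|=\widetilde{\mathcal O}(\sqrt m)$, then for every set $A$ of $\widetilde{\mathcal O}(\sqrt m)$ gates,*
$$\|(b-b^0)_A\|=\widetilde{\mathcal O}(m^{-1/2}),\qquad\max_a|b_a|=\widetilde{\mathcal O}(m^{-1/2}). \tag{8}$$

*Proof.* We suppress the input index. On the ball, $W_\ell$, $x_\ell$ and $b_\ell$ have bounded norms. Induction over layers gives the Lipschitz bound, and so $\|x_\ell-x_\ell^0\|=\widetilde{\mathcal O}(m^{-1/2})$. Since $\sigma(h)-\sigma(h^0)=\Sigma^0(h-h^0)+\mathbf e$, we obtain
$$h_\ell-h_\ell^0=\theta_\ell x^0_{\ell-1}+W_\ell^0\big(\Sigma^0_{\ell-1}(h_{\ell-1}-h^0_{\ell-1})+\mathbf e_{\ell-1}\big)+\widetilde{\mathcal O}(m^{-1/2}),$$
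$$b_\ell-b^0_\ell=W^{0\top}_{\ell+1}\big(\Sigma^0_{\ell+1}(b_{\ell+1}-b^0_{\ell+1})+\mathbf c_{\ell+1}\big)+\widetilde{\mathcal O}(m^{-1/2}).$$
Here $h_1-h_1^0=\theta_1x_0$, $\theta_{L+1}=0$ and $b_L=b^0_L$. Unrolling these recursions gives (5) and (6).

Next, $\nabla_{\theta_\ell}f_i=(\Sigma^0_\ell b_\ell+\mathbf c_\ell)x_{\ell-1}^\top$. By (6), this equals
$$\big(\Sigma_\ell^0b^0_\ell+\Sigma^0_\ell(D^\top\mathbf c)_\ell+\mathbf c_\ell\big)x^{0\top}_{\ell-1}+\widetilde{\mathcal O}(m^{-1/2}).$$
The main term is the $\theta_\ell$-gradient at $0$ of $f_i+\sum_r\langle\mathbf c_{r,i},h_{r,i}\rangle$, with $\mathbf c$ held fixed. This proves (7).

Finally, $\|\mathbf c\|\le\|b_F^0\|+\|D_{FF}\|\|\mathbf c\|+\widetilde{\mathcal O}(m^{-1/2})$ and $\|\mathbf c\|\le\|b\|=\mathcal O(1)$. Lemma B.1(3) gives the bound on $\|\mathbf c\|$. Inserting it in (6) gives (8). ∎

The last lemma concerns the scalar recursion
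$$z_{k+1}=\rho z_k+(1-\rho)\big(t-\mathbb 1\{z_k\ge0\}\big)+\epsilon_k . \tag{9}$$
For a fraction $p/q$ and $j$ modulo $q$, put
$$Z_j=t-(1-\rho)\sum_{l\ge1}\rho^{l-1}\chi(j-lp),\qquad I_{p/q}=\{t:Z_{q-p-1}<0<Z_{q-p}\}.$$

**Lemma B.3.** *The sets $I_{p/q}$ are disjoint open subintervals of $(0,1)$ of length $\Delta_q$, and the $q$ points $Z_j$ are at least $\Delta_q$ apart. Suppose that $t\in I_{p/q}$ is at distance at least $\gamma>0$ from the endpoints, and that $|\epsilon_k|\le\rho(1-\rho)\gamma/4$ for $0\le k<N$. Then there is $j$ such that*
$$\mathbb 1\{z_k\ge0\}=\chi(j+kp),\qquad|z_k-Z_{j+kp}|\le\gamma/2$$
*whenever $q+C\log((2+|z_0|)/\gamma)\le k\le N$. The constant $C$ depends only on $\rho$.*

*Proof.* We have $Z_{j+p}=\rho Z_j+(1-\rho)(t-\chi(j))$. So the differences $G_j=Z_j-Z_{j-1}$ satisfy
$$G_{j+p}=\rho G_j+(1-\rho)\big(\mathbb 1\{j\equiv0\}-\mathbb 1\{j\equiv-p\}\big).$$
Solving around the cycle gives $G_{lp}=\rho^{l-1}(1-\rho)^2/(1-\rho^q)$ for $1\le l<q$. Hence $Z_0<\dots<Z_{q-1}$, and the smallest gap is $G_{q-p}=\Delta_q$. As $Z_j-t\in[-1,0]$ does not depend on $t$, the set $I_{p/q}$ is an interval of length $\Delta_q$ in $(0,1)$.

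Let $V=[-Z_{q-p},-Z_{q-p-1})$, which contains $[-\gamma,\gamma)$. Say that $z$ is *locked to $j$* if $z-Z_j\in V$. If $z_k$ is locked to $j$, then $\mathbb 1\{z_k\ge0\}=\chi(j)$, and
$$z_{k+1}-Z_{j+p}=\rho(z_k-Z_j)+\epsilon_k\in V .$$
So locking persists, and the deviation is at most $\gamma/2$ after $C\log(2/\gamma)$ further steps.

It remains to bound the time until locking. An unlocked $z_k$ is at distance at least $\gamma$ from every $Z_j$. There are three cases.

- If $z_k>Z_{q-1}$, then $z_{k+1}=Z_{p-1}+\rho(z_k-Z_{q-1})+\epsilon_k>Z_0$, and $z_{k+1}-Z_{q-1}\le\frac{1+\rho}2(z_k-Z_{q-1})$. Within $C\log((2+|z_0|)/\gamma)$ steps, the sequence locks or enters $(Z_0,Z_{q-1})$.
- The case $z_k<Z_0$ is symmetric.
- If $Z_{j-1}<z_k<Z_j$ with $1\le j<q$, then $j\ne q-p$, since every point of that gap is locked to one of its ends. So the three points have the same sign, and $|\epsilon_k|<\rho\gamma$ gives $Z_{j+p-1}<z_{k+1}<Z_{j+p}$. The index would reach $q-p$ within $q$ steps, so the sequence locks by then.

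Finally, if $t$ belonged to two intervals, the exact periodic orbit of one fraction would eventually follow the other. Comparing the frequencies of ones shows that the fractions are equal. ∎

## C Proof of Theorem 3.2

Suppose that $\|\theta_k\|\le\log m$ for all $k\le k^*$. Steps 1 and 2 give bounds for $k\le k^*$ that do not depend on $k^*$. Step 3 then closes the induction. We have $\|\mathbf r_k\|=\mathcal O(\log m)$, so (1) and (7) give
$$J\theta_{k+1}=\rho J\theta_k+\eta K(\mathbf r_k+\mathbf r_k\circ\mathbf c_k)+\widetilde{\mathcal O}(m^{-1/2}). \tag{10}$$

***Step 1. Control on the number of sign changes.*** Let $N=\max(1,\max_{k\le k^*}|F_k|)$, and let $A$ be any set of at most $N$ gates. We have $K^\infty_{A\mathsf O}=0$ and $\|\mathbf c_k\|=\widetilde{\mathcal O}(\sqrt{N/m})$. Summing the geometric series in (10) gives $\|(J\theta_k)_A\|=\widetilde{\mathcal O}(\sqrt{N/m})$. Since $\|\mathbf e_k\|=\mathcal O(\log m)$, equation (5) gives
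$$\|(h(k)-h^0)_A\|=\widetilde{\mathcal O}(\sqrt{N/m}).$$
Take $A=F_k$ at an iteration attaining the maximum. Then (4) yields $N=\widetilde{\mathcal O}(\sqrt m)$. It follows that $\|\mathbf e_k\|+\|\mathbf c_k\|=\widetilde{\mathcal O}(m^{-1/4})$ for all $k\le k^*$.

***Step 2. Control on single nodes.*** By Lemma B.1(3) and Step 1, every entry of $D\mathbf e_k$ and of $(K-K^\infty)(\mathbf r_k\circ\mathbf c_k)$ is $\widetilde{\mathcal O}(m^{-1/2})$. By (8), so is every entry of $K^\infty(\mathbf r_k\circ\mathbf c_k)$. Also $\|K_{a\mathsf O}\|=\widetilde{\mathcal O}(m^{-1/2})$ for every gate $a$. Equations (5) and (10) now give
$$\max_{\text{gates }a}|h_a(k)-h_a^0|=\widetilde{\mathcal O}(m^{-1/2}),\qquad f(\theta_k)=f(0)+J_{\mathsf O}\theta_k+\widetilde{\mathcal O}(m^{-1/2}), \tag{11}$$
$$J_{\mathsf O}\theta_{k+1}=\rho J_{\mathsf O}\theta_k+\eta H\mathbf r_k+\widetilde{\mathcal O}(m^{-1/2}). \tag{12}$$

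***Step 3. The iterates stay in the ball.*** By (1), (7) and (11),
$$\theta_{k+1}=(\rho I-\eta J_{\mathsf O}^\top J_{\mathsf O})\theta_k+\eta J_{\mathsf O}^\top(y-f(0))+\widetilde{\mathcal O}(m^{-1/4}).$$
Since $K_{\mathsf{OO}}\to H$, (A2) bounds the norm of the first matrix by a constant below one. Thus $\|\theta_{k^*+1}\|=\mathcal O(\sqrt{\log m})$, and all the bounds above hold for every $k$.

***Step 4. Concluding the proof.*** The first claim follows from (11) and Lemma B.1(2). Combining (11) and (12) gives
$$\mathbf r_{k+1}-\lambda\alpha=(\rho I-\eta H)(\mathbf r_k-\lambda\alpha)+\widetilde{\mathcal O}(m^{-1/2}).$$
Hence
$$\mathbf r_k=\lambda\alpha+\widetilde{\mathcal O}(m^{-1/2})\qquad(k\ge Q). \tag{13}$$
Inserting (13) in (12) and using $\eta\lambda=1-\rho$ proves the second claim on the training inputs. For a new point $x$, append it to the inputs and assign it residual zero at every iteration. Steps 1 and 2 are unchanged, and the new row of (12) has driving term $\eta\sum_i\mathrm{Ker}(x,x_i)\mathbf r_{k,i}$. The same substitution finishes the proof. ∎

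## D Proof of Theorem 3.4

For a gate $a=(\ell,j,i)$, define
$$w_a=\ell\,\alpha_ib^0_a,\qquad\delta_a=(K\alpha)_a-w_as_a^0,\qquad u_a=h_a^0+\delta_a,$$
$$\mathcal C_{p/q}=\{a:\ w_a<0,\ \ u_a/|w_a|\in I_{p/q}\}. \tag{14}$$
By Lemma B.1(3), $|w_a|+|\delta_a|=\widetilde{\mathcal O}(m^{-1/2})$. Choose $\kappa=m^{-1/2}(\log m)^{C}$ with $C\geq1$ so large that $|w_a|+|\delta_a|$ and $|h_a(k)-h_a^0|$ are at most $\kappa/4$ for all $a,k$. Let $S=\{a:|h_a^0|\le\kappa\}$. Then $|S|=\widetilde{\mathcal O}(\sqrt m)$, the gates outside $S$ never change, and $\mathcal C_{p/q}\subset S$.

The proof has four steps:

1. We reduce GD on $S$ to scalar recursions.
2. We separate $h_a^0$ from $(\delta_a,w_a)$ by conditioning.
3. We count the gates with given values of $(u_a,w_a)$.
4. We apply Lemma B.3 to all but a few gates.

***Step 1. Decoupling of the gates.*** Let $k\ge Q$. We restrict (5) and (10) to $S$ and make the following replacements. Each costs $\widetilde{\mathcal O}(m^{-1/2})$ in the Euclidean norm on $S$.

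- We drop $D\mathbf e_k$, $D\mathbf e_{k+1}$ and $(K-K^\infty)(\mathbf r_k\circ\mathbf c_k)$. In each product, both factors are $\widetilde{\mathcal O}(m^{-1/4})$.
- We replace $K^\infty$ by its diagonal. The vector $\mathbf c_k$ is supported on $S$ with entries $\widetilde{\mathcal O}(m^{-1/2})$, and only $\widetilde{\mathcal O}(1)$ neurons have two gates in $S$.
- We replace $\mathbf r_k$ by $\lambda\alpha$ and $b$ by $b^0$, using (13) and (8).

The driving term in (10) becomes $(1-\rho)\big[(K\alpha)_a+w_a(s_a(k)-s^0_a)\big]$. We conclude that, for $a\in S$,
$$h_a(k+1)=\rho h_a(k)+(1-\rho)\big(u_a+w_as_a(k)\big)+\xi_a(k),\qquad\sum_{a\in S}\xi_a(k)^2=\widetilde{\mathcal O}(1/m). \tag{15}$$

***Step 2. Setting the small preactivations to zero.*** Fix $(\ell,i)$, and let $S_*$ consist of the gates in $S$ with this layer and input. Define $\bar\theta$ as follows. Row $j$ of $\bar\theta_\ell$ is $-h_a^0x^{0\top}_{\ell-1,i}/\|x^0_{\ell-1,i}\|^2$ if $a=(\ell,j,i)\in S_*$, and all other entries are zero. Thus $\bar W=W^0+\bar\theta/\sqrt m$ is obtained by projecting these rows orthogonally to $x^0_{\ell-1,i}$.

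Let $\mathcal A$ be generated by $\bar W$, $v$ and $S_*$. Orthogonal components of a Gaussian row are independent. So, given $\mathcal A$, the variables $(h_a^0)_{a\in S_*}$ are i.i.d. $\mathcal N(0,2\|x^0_{\ell-1,i}\|^2)$ conditioned on $[-\kappa,\kappa]$. Their density there is $(1+\mathcal O(\kappa^2))/(2\kappa)$.

The following quantities are $\mathcal A$-measurable:
$$\bar\alpha=(H+\lambda I)^{-1}(y-f(\bar\theta)),\qquad\bar w_a=\ell\bar\alpha_ib_a(\bar\theta),$$
$$\bar\delta_a=\Big\langle\nabla h_a(\bar\theta),\sum_{i'}\bar\alpha_{i'}\nabla f_{i'}(\bar\theta)\Big\rangle-\bar w_as_a(\bar\theta).$$
We claim that
$$\|(\bar w-w)_{S_*}\|+\|(\bar\delta-\delta)_{S_*}\|=\widetilde{\mathcal O}(m^{-1/2}). \tag{16}$$

Since $\|\bar\theta\|=\widetilde{\mathcal O}(m^{-1/4})$, both $h(\bar\theta)-h^0$ and $\bar\alpha-\alpha$ are $\widetilde{\mathcal O}(m^{-1/4})$. By (4), only $\widetilde{\mathcal O}(\sqrt m)$ gates differ between $0$ and $\bar\theta$. So (8) and $\|b^0_{S_*}\|=\widetilde{\mathcal O}(m^{-1/4})$ give the bound on $\bar w-w$.

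The layers before $\ell$ are unchanged. Hence the Jacobian of $h_{S_*}$ at $\bar\theta$ differs from $J_{S_*}$ by $\mathcal O(\|\bar\theta\|/\sqrt m)$. Let $\bar{\mathbf c}$ be the vector $\mathbf c$ at $\bar\theta$. By (7) and Lemma B.1(3), the inner products in the definition of $\bar\delta$ form the vector
$$\big(K\alpha+K^\infty(\bar\alpha\circ\bar{\mathbf c})\big)_{S_*}+\widetilde{\mathcal O}(m^{-1/2}).$$
Preactivations in layer $\ell$ move by at most $2\kappa$. So the off-diagonal entries of $K^\infty$ matter only at neurons having two gates with $|h^0|\le2\kappa$. There are $\widetilde{\mathcal O}(1)$ of these, and each contributes $\widetilde{\mathcal O}(m^{-1/2})$. The diagonal contributes $\bar w_a(s_a(\bar\theta)-s_a^0)$. Therefore $\bar\delta_a=(K\alpha)_a-\bar w_as_a^0$ up to the allowed error, which proves (16).

***Step 3. Counting the gates.*** Let $\mathcal T$ consist of $0$, $1$ and the endpoints of the $I_{p/q}$ with $q\le Q$. It is deterministic and has $\widetilde{\mathcal O}(1)$ elements. Let $G\sim\mathcal N(0,1)$. We claim that, for $t\in\mathcal T$, $\gamma\in[m^{-1/6},1]$, $q\le Q$ and $\nu\in\{0,2\}$,
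$$\#\{a\in S_*:|u_a+tw_a|\le\gamma/\sqrt m\}=\widetilde{\mathcal O}(\gamma\sqrt m), \tag{17}$$
$$\sum_{a\in S_*\cap\,\mathcal C_{p/q}}|\sqrt m\,w_a|^\nu=\frac{\Delta_q\sqrt m}{\sqrt{4\pi}}\big(\ell\sqrt\omega\,|\alpha_i|\big)^{\nu+1}\,\mathbb E G_+^{\nu+1}+\widetilde{\mathcal O}(m^{1/3}). \tag{18}$$

We first prove both with $(u_a,w_a)$ replaced by $(\bar u_a,\bar w_a)$, where $\bar u_a=h_a^0+\bar\delta_a$. By (16), only $\widetilde{\mathcal O}(1)$ gates have $|\bar\delta_a|+|\bar w_a|>\kappa/2$, and we discard them. Given $\mathcal A$, each left side is a sum of $\widetilde{\mathcal O}(\sqrt m)$ independent terms of size $\widetilde{\mathcal O}(1)$. Hoeffding's inequality puts it within $\widetilde{\mathcal O}(m^{1/4})$ of its conditional mean, simultaneously over $t$, $p/q$ and dyadic $\gamma$. The density bound from Step 2 now gives (17).

In (18), the event restricts $h_a^0$ to a subinterval of $[-\kappa,\kappa]$ of length $\Delta_q(-\bar w_a)_+$. The conditional mean is therefore
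$$\frac{\Delta_q}{2\kappa\sqrt m}\sum_{a\in S_*}(-\sqrt m\,\bar w_a)_+^{\nu+1}+\widetilde{\mathcal O}(1).$$
By (16), Lemma B.1(4) and Cauchy–Schwarz, replacing $\bar w_a$ by $\ell\alpha_i\tilde b_a$ costs $\widetilde{\mathcal O}(m^{1/4})$. The set $S_*$ is determined by the hidden preactivations. Chebyshev's inequality gives, for both signs,
$$\sum_{a\in S_*}(\pm\sqrt m\,\tilde b_a)_+^{\nu+1}=|S_*|\,\omega^{(\nu+1)/2}\,\mathbb EG_+^{\nu+1}+\widetilde{\mathcal O}(m^{1/4}).$$
Given the earlier layers, $|S_*|$ is binomial, and $|S_*|=2\kappa m/\sqrt{4\pi}+\widetilde{\mathcal O}(m^{1/4})$. Factoring out $(\ell|\alpha_i|)^{\nu+1}$ proves the barred form of (18).

We now remove the bars. By (16), all but $\widetilde{\mathcal O}(m^{1/3})$ gates satisfy $|u_a-\bar u_a|+|w_a-\bar w_a|\le m^{-2/3}$. The barred bound at $2\gamma$ then gives (17). If $I_{p/q}=(t_1,t_2)$, membership in $\mathcal C_{p/q}$ means $u_a+t_1w_a>0>u_a+t_2w_a$. By (17) with $\gamma=m^{-1/6}$, these signs differ from their barred versions for only $\widetilde{\mathcal O}(m^{1/3})$ gates. This gives (18).

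Sum (18) over $(\ell,i)$, using $\mathbb EG_+=1/\sqrt{2\pi}$ and $\mathbb EG_+^3=2/\sqrt{2\pi}$. Writing $\ell_a$ for the layer of $a$, we get for $q\le Q$
$$|\mathcal C_{p/q}|=\Gamma\Delta_q\sqrt m+\widetilde{\mathcal O}(m^{1/3}),\qquad\sum_{a\in\mathcal C_{p/q}}\frac{w_a^2}{\ell_a}=\frac{\Gamma'\Delta_q}{\sqrt m}+\widetilde{\mathcal O}(m^{-2/3}). \tag{19}$$
By (2), the part of $(0,1)$ outside the intervals with $q\le Q$ has length $\sum_{q>Q}\varphi(q)\Delta_q<1/m$. Each of its points is thus within $1/m$ of $\mathcal T$. By (17), the classes with $q>Q$ contain $\widetilde{\mathcal O}(m^{1/3})$ gates in total. Together with (19), this proves (a).

***Step 4. Concluding the proof.*** If $T>\sqrt m$, then (b) follows from $|S|=\widetilde{\mathcal O}(\sqrt m)$. Otherwise let $\gamma=(T/\sqrt m)^{1/3}$. Call $a\in S$ *exceptional* if

- $|u_a+tw_a|\le\gamma/\sqrt m$ for some $t\in\mathcal T$, or
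- $|\xi_a(k')|>\rho(1-\rho)\gamma/(4\sqrt m)$ for some $k'\in[k-2Q,k+T]$.

By (15) and (17), the number of exceptional gates is $\widetilde{\mathcal O}(\gamma\sqrt m+T/\gamma^2)=\widetilde{\mathcal O}((mT)^{1/3})$. Let $a\in S$ be any other gate. Note that $|h_a|\le2\kappa$ at all times.

*Case 1: $u_a>0>u_a+w_a$.* Then $|w_a|\ge m^{-2/3}$. Dividing (15) by $|w_a|$ gives (9) with $t=u_a/|w_a|\in(0,1)$ and $|z|\le m$. The point $t$ is at distance more than $\gamma'=\gamma/(\sqrt m|w_a|)\ge1/m$ from $\mathcal T$. So it lies in some $I_{p/q}$ with $q\le Q$. Apply Lemma B.3 with margin $\gamma'$, starting at time $k-2Q$. The transient lasts at most $Q+\mathcal O(\log m)\le2Q$ steps, so $a$ follows $p/q$ on the window.

*Case 2: $u_a<0$ or $u_a+w_a>0$.* The gate belongs to no class, and both numbers exceed $\gamma/\sqrt m$ in modulus. By (15), state $1$ is absorbing if $u_a+w_a>0$, and state $0$ is absorbing if $u_a<0$. If both hold, the gate is constant. Otherwise $u_a$ and $u_a+w_a$ have the same sign, and (15) drives $h_a$ to that sign in $\mathcal O(\log m)$ steps. The gate is again constant on the window. This proves (b).

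For (c), split the iterations after $3Q$ into blocks of length $T=\lceil m^{1/8}\rceil$. In each block, there are $\widetilde{\mathcal O}(m^{3/8})$ exceptional gates. Every other gate of $\mathcal C_{p/q}$ has average within $Q/T$ of $p/q$. The burn-in and the last incomplete block contribute at most $|S|(3Q+T)/k$. Each of the three contributions is $\widetilde{\mathcal O}(m^{3/8})$. ∎

## E Proof of Theorem 3.8

***Step 1. Control on the gradient.*** Let $Y_k=\sum_i\mathbf r_{k,i}\nabla f_i(\theta_k)$. Unrolling (1) for $Q$ steps gives
$$\nabla\Psi(\theta_k)=\lambda\theta_k-Y_k=-(1-\rho)\sum_{l=1}^Q\rho^{l-1}(Y_k-Y_{k-l})+\mathcal O(\rho^Q\log m).$$
Define $d_a=(1-\rho)\sum_{l=1}^Q\rho^{l-1}(s_a(k)-s_a(k-l))$. This vector is supported on $S$, and $|d_a|\le1$. By (7), (8) and (13),
$$\nabla\Psi(\theta_k)=-\lambda J^\top(w_ad_a/\ell_a)_a+\widetilde{\mathcal O}(m^{-1/2}).$$
Take squared norms, and replace $K_{SS}$ by the diagonal of $K^\infty$ as in Step 1 of Appendix D. This gives
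$$\|\nabla\Psi(\theta_k)\|^2=\lambda^2\sum_{a\in S}w_a^2d_a^2/\ell_a+\widetilde{\mathcal O}(m^{-3/4}).$$

Apply Theorem 3.4(b) on $\{k-Q,\dots,k\}$. The exceptional gates contribute $\widetilde{\mathcal O}(m^{-2/3})$, and the constant gates contribute zero. The upper bound in (a) follows from (19) and (2).

For a gate following $p/q$, there is $j$ such that $d_a=\chi(j)+Z_j-t+\mathcal O(\rho^Q)$ for every $t\in I_{p/q}$. Here $Z_j$ is positive if $\chi(j)=1$ and negative otherwise. Hence $|d_a|\ge\min(t,1-t)-\mathcal O(\rho^Q)$ throughout $I_{p/q}$, and
$$\Delta_qd_a^2\ge\int_{I_{p/q}}\min(t,1-t)^2\,dt-\mathcal O(\rho^Q).$$
The lower bound follows from (19) and $\int_0^1\min(t,1-t)^2dt=1/12$.

***Step 2. Absence of short cycles.*** The condition on $\beta$ allows us to choose $\beta'$ with
$$\beta<\beta'<\frac{1-2\beta}{6\log(1/\rho)}.$$
By the prime number theorem, $\mathrm{lcm}(1,\dots,\lfloor\beta'\log m\rfloor)=m^{\beta'+o(1)}$. So every $P\le m^\beta$ has a non-divisor $q\le\beta'\log m$.

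With probability tending to one, $\Gamma\ge1/\log m$. Also $\Delta_q\sqrt m\ge c\,m^{1/2-\beta'\log(1/\rho)}$, and this exponent exceeds $(1+\beta)/3$. By (19), $\mathcal C_{1/q}$ therefore contains a gate $a$ that is not exceptional on $\{k,\dots,k+P\}$.

Since $q\nmid P$, Lemma B.3 places $h_a(k)/|w_a|$ and $h_a(k+P)/|w_a|$ within $\gamma'/2$ of two different points $Z_j$. These points are at least $\Delta_q\ge2\gamma'$ apart. Thus
$$|h_a(k+P)-h_a(k)|\ge|w_a|\gamma'=\gamma/\sqrt m\ge m^{-2/3}.$$
The Lipschitz bound in Lemma B.2 gives (b). ∎
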